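# ON THE COMPLEXITY OF COMPUTING MOUNTAIN PASS KUHN-TUCKER POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feasible path joining two strict local minimizers of a regular nonlinear program guarantees a third Kuhn-Tucker point, whose cost does not exceed the largest cost on the path. This paper determines the complexity of finding such a point approximately. The feasible set is fixed and compact, has at least seven degrees of freedom, and is defined by polynomial equations and nonnegativity constraints satisfying the Mangasarian-Fromovitz condition. The cost function is given by a program, and the tolerance in binary. We prove that the problem is complete for the class of search problems that can be solved by cross-examining an untrusted polynomial-space computation. This class contains PLS, PPA and PPP. Consequently, when the cost is given by an oracle, the problem cannot be reduced to local search.

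## 1. Introduction

Mukai and Polak [14] showed that the inner iterations of a reduced gradient method for

$$\min\{f(x)\mid g(x)=0,\ x\ge 0\}\tag{1}$$

can be truncated without losing convergence to Kuhn-Tucker points. Their proof rests on a model in which every point that is not a solution can be improved by a finite computation. Once discretized, a scheme of this kind is a local search, and the problems it solves belong to the class PLS [10]. That class is known to suffice for the usual goals of descent. Finding a Kuhn-Tucker point on a polytope is complete for PLS ∩ PPAD [6]. Finding a stationary point of a bounded function on the plane is PLS-complete [8], and so is finding a second-order point on a polytope [11].

There are, however, Kuhn-Tucker points whose existence does not follow from the descent of a single point. If a feasible path joins two strict local minimizers, the mountain pass theorem [1] provides a third Kuhn-Tucker point, no higher than the path. Its proof is a conceptual algorithm which pushes the whole path downhill. Practical methods, such as [5], [12], retain finitely many points of the path. It is natural to ask whether some such truncation can be justified in the way that [14] justifies the reduced gradient method.

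We answer this question by classifying the problem. Let the feasible set be fixed, compact and regular (Assumption 1), with at least seven degrees of freedom. Theorem 2 states that the mountain pass problem is then complete for a class $\mathcal F$ containing PLS, PPA and PPP. Thus it is at least as hard as every problem whose solvability follows from descent, from a parity argument, or from the pigeonhole principle. In the oracle model it belongs to none of these three classes. As in [6], [8], hardness refers to the dependence on the number of digits of the tolerance.

The class $\mathcal F$ is a uniform version of the game by which Pudlák and Buss [17] characterized Frege proofs. Search classes of this kind were studied in [3], [7] and, in a form close to ours, by Thapen [20]; we use no result about them. We know of no earlier optimization problem that is complete for such a class. The idea of hiding stationary points at the ends of trenches comes from [6], [8]. Section 3 uses a commutation argument familiar from Newman's lemma [15].

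## 2. Verification Model

Throughout, "polynomial" means polynomial in the length of the instance. Instances may be subject to a promise. A *reduction* maps, in polynomial time, promised instances to promised instances, and solutions back to solutions. We write $\operatorname{sel}(\alpha_0,\alpha_1,\alpha_2)$ for $\alpha_1$ if $\alpha_0=1$, and for $\alpha_2$ if $\alpha_0=0$.

**Verification Model**

*Data:* An instance of a search problem.

*Circuit:* The gates are binary strings of polynomial length. For each gate $u$, one can compute in polynomial time a level in $\{1,\dots,D\}$, with $D$ polynomial, and a definition. The definition is either a constant, 0 or 1, or $\operatorname{sel}(u_0,u_1,u_2)$, where the $u_i$ are gates of lower level.

*Verifier:* This is a polynomial-time procedure which asks for bits $Y(u)$. For **every** assignment $Y$, it returns either a solution of the instance or a *violated* gate. A gate $u$ is violated if $Y(u)$ differs from the value of its definition under $Y$; the verifier must have asked for all the bits involved. □

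We denote by $\mathcal F$ the class of search problems that admit such a circuit and verifier. The true gate values can be computed in polynomial space and violate no gate, so every instance has a solution. The verifier, however, may not assume that it is told the truth.

The following lemma, an instance of Savitch's doubling [19], gives the verifier access to exponentially long iterations.

**Lemma 1:** Let $\sigma(t,z)$ be computed in polynomial time with queries to a circuit, where $z$ and $\sigma(t,z)$ are strings of a fixed polynomial length. Let $k$ be polynomial. The circuit can be enlarged so that, for every $Y$, strings $Z(s,t,z)$, $0\le s\le t\le 2^k$, are computable in polynomial time with queries and have the following property. For any given arguments, the verifier can either find a violated gate or confirm that

$$Z(s,s,z)=z,\qquad Z(s,t+1,z)=\sigma(t,Z(s,t,z)),\qquad Z(s,t,z)=Z(s+1,t,\sigma(s,z))\quad(s<t).\tag{2}$$

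*Proof:* Any output bit of a polynomial-time procedure with queries can be made a gate. To do so, add a gate for each node of its decision tree, named by the input and the answers received so far. An inner node is a selection on its query, and a leaf is a constant. If the value of $Y$ at the root differs from the output computed from $Y$, then following the tree finds a violated gate.

In this way introduce, for each dyadic interval $I\subset[0,2^k)$, the bits of a string $W(I,z)$ defined by

$$W([t,t+1),z)=\sigma(t,z),\qquad W(I,z)=W(I'',W(I',z)),$$

where $I'$, $I''$ are the two halves of $I$. The number of levels remains polynomial.

Define $Z(s,t,z)$ by applying $W$ along the partition of $[s,t)$ into maximal dyadic intervals. Any other dyadic partition with polynomially many parts can be turned into this one by repeatedly merging two halves. Each merge preserves the result, unless it reveals a violated gate. This gives (2). □

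From now on we omit the alternative that a violated gate is found, since the verifier then stops. If a testable property of $t$ holds at one integer and fails at a larger one, *bisection* finds a $t$ at which it holds while it fails at $t+1$. In particular, a property which holds initially and is preserved by every step can be confirmed at the end of an iteration.

**Proposition 1:** The class $\mathcal F$ contains PLS, PPA and PPP.

*Proof:* The class is closed under reductions, so it suffices to treat one standard complete problem for each class [2], [13], [16].

For PLS, we are given a map $h$ of $\{1,\dots,N\}$ with $h(v)\ge v$ and $h(1)>1$. We seek a $v$ with $h(v)>v$ and $h(h(v))=h(v)$. Iterate $z_{t+1}=h(z_t)$ from $z_0=1$. The property $h(z_t)>z_t>t$ holds at $t=0$ and fails at $t=N$. Bisection yields a solution $z_t$.

For PPA, we seek a fixed point of an involution $h$ of $\{1,\dots,N\}$, with $N$ odd. Lemma 1 provides the partial sums

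$$S(t,u)=\#\{v\le u\mid v\le t<h(v)\}.$$

The verifier confirms that $S(0,N)=S(N,N)=0$. Bisection on the property $S(t,N)\equiv t \pmod 2$ gives a $t$ with $S(t+1,N)\equiv S(t,N)$. If $h(t+1)\ne t+1$, the summands for $t$ and $t+1$ differ only at $v=\min\{t+1,h(t+1)\}$. Induction on $u$ would then confirm that the two sums have different parity. Hence $t+1$ is a fixed point.

For PPP, we seek a collision of a map $h:\{1,\dots,N\}\to\{1,\dots,N-1\}$. Let $S(t,u)=\#\{v\le u\mid h(v)\le t\}$. The verifier confirms that $S(0,N)=0$ and $S(N-1,N)=N$. Bisection on the property $S(t,N)\le t$ gives a $t$ with $S(t+1,N)-S(t,N)\ge2$. Two further bisections, on $u$, locate the places where $S(t+1,u)-S(t,u)$ rises to 1 and then to 2. They are distinct preimages of $t+1$. □

## 3. Deformation of a Path in a Graph

It is inconvenient to pass directly from a verifier to a smooth function. We therefore go through the following discrete form of the mountain pass problem.

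**Problem 1:** We are given integers $N\ge4$ and $R\ge 1$, in binary, and polynomial-time procedures describing graphs $G_0,\dots,G_R$ without loops. Vertices and edges are named by integers in $\{0,\dots,N\}$, and each edge has a tail and a head. For $j<R$ we are also given a map $\pi_j$ from the vertices of $G_j$ to those of $G_{j+1}$. The following is promised.

(i) The *terminals* $0$ and $N$ are vertices of every $G_j$ and are fixed by every $\pi_j$.

(ii) $G_0$ consists of the terminals and one edge, named $0$, which joins them. $G_R$ consists of the terminals alone.

(iii) For each edge of $G_j$, with ends $u,v$, a given procedure either lists a walk in $G_{j+1}$ from $\pi_j(u)$ to $\pi_j(v)$, or declares the edge *broken*. Walks may be empty and may traverse edges in either direction.

Find a broken edge. □

A broken edge exists, since otherwise the terminals would be connected in every $G_j$.

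**Theorem 1:** Every problem in $\mathcal F$ reduces to Problem 1.

*Proof:* We may assume that the verifier asks at most $Q$ questions and never repeats one.

*Vertices.* An *expression* is a term built from $0$, $1$, gates and sel. Let $|E|$ be its number of symbols. A *redex* is an occurrence of a gate, or of sel with three constant arguments. A *step* replaces a gate by its definition, or such a sel by its value. Distinct redexes are disjoint. Let $E^+$ be obtained by the step at the leftmost redex, with $E^+=E$ if $E$ is a constant.

We use two measures. For a constant, put $\mu=0$ and $\nu=1$. For a gate of level $k$, put $\mu=4^k$ and $\nu=3k+1$. For $E=\operatorname{sel}(E_0,E_1,E_2)$, put

$$\mu(E)=1+\sum_i\mu(E_i),\qquad \nu(E)=1+\max\{\nu(E_0)+|E_1|+|E_2|,\ 1+\nu(E_1)+|E_2|,\ 2+\nu(E_2)\}.$$

Every step decreases $\mu$. Induction on $E$ gives

$$|E|\le\nu(E)\le|E|+3D,\qquad \nu(E^+)\le\nu(E).\tag{3}$$

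For the last inequality, suppose that the step takes place in the first nonconstant argument $E_i$. The $i$th term of the maximum does not increase, the later terms do not involve $E_i$, and the earlier terms never exceed the $i$th.

The vertices are the expressions with $\nu\le M$, where $M=(3Q+4)(3D+1)+3D$. They all satisfy $\mu\le U$, where $U=M4^D$. The two constants are the terminals.

*Edges.* There are three kinds. A **step edge** joins two vertices that differ by one step, at any redex.

Let $w$ be a string of answers that the verifier can receive, and let $u(w)$ be the list of gates to which they are the answers. Define terms in variables $\xi_1,\dots,\xi_{|w|}$ and $X$ by

$$\tau_\emptyset(X)=X,\qquad \tau_{w0}(X)=\tau_w(\operatorname{sel}(\xi_{|w|+1},0,X)),\qquad \tau_{w1}(X)=\tau_w(\operatorname{sel}(\xi_{|w|+1},X,1)).$$

The value of $\tau_w(X)$ depends on $X$ only when $\xi=w$. Square brackets will denote substitution for the variables $\xi$. The **claim edge** $C_w$ joins $\tau_w(0)[u(w)]$ to $\tau_w(1)[u(w)]$. In particular, $C_\emptyset$ joins the terminals.

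If the verifier does not halt after $w$, then

$$\tau_w(\alpha)\equiv\tau_{w\alpha}(\alpha),\qquad \alpha=0,1,\tag{4}$$

as Boolean functions. Moreover, $\tau_{w0}(1)$ and $\tau_{w1}(0)$ are the same term.

Suppose instead that the verifier halts after $w$ and reports that its $i$th gate is violated. Form $\tau'_w$ from $\tau_w$ by replacing $\xi_i$ with the definition of that gate, written in the variables of its arguments. No assignment makes $\tau_w'(X)$ depend on $X$, so

$$\tau_w'(0)\equiv\tau_w'(1).\tag{5}$$

Take any identity $s\equiv s'$ in (4) or (5), and any list $c$ of expressions with $\nu(c_i)\le3D+1$, one for each variable. These data name an **identity edge**, which joins $s[c]$ to $s'[c]$. The terms $s,s'$ have at most $3Q+4$ symbols. Hence, by (3), the ends of all these edges, and all expressions on the walks below, are vertices. No edge is a loop.

*Replacement of edges.* Each claim edge and identity edge, unless declared broken, is assigned a walk with the same ends.

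(a) If the verifier does not halt after $w$, replace $C_w$ by the identity edge (4) for $\alpha=0$, then $C_{w0}$, then $C_{w1}$, then the identity edge (4) for $\alpha=1$. Here $c=u(w0)=u(w1)$.

(b) If it halts with a violated gate, replace $C_w$ by the step edge which expands that gate, then the identity edge (5) with $c=u(w)$, then a step edge traversed backwards.

(c) If it halts with a solution, declare $C_w$ broken.

(d) Consider an identity edge in which some $c_i$ is not constant. Let $c'$ be obtained by replacing the first such $c_i$ with $c_i^+$. Go from $s[c]$ to $s[c']$ by step edges, one for each occurrence of $\xi_i$. Cross the identity edge for $c'$, and return from $s'[c']$ to $s'[c]$ by step edges.

(e) If all the $c_i$ are constant, then $s[c]$ and $s'[c]$ evaluate to the same constant. Join them through that constant by step edges.

Give an identity edge the rank $1+\sum_i\mu(c_i)$, and give $C_w$ the rank $R_1-|w|$, where $R_1=QU+Q+2$. Each of the walks above has polynomial length and uses only step edges and edges of smaller rank.

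*The graphs.* Let $G_0$ consist of $C_\emptyset$ and its ends. For $1\le j\le R_1+1$, let $G_j$ contain all vertices, all step edges, and all other edges of rank at most $R_1+1-j$. The passage from $G_0$ to $G_1$ is the inclusion. For $1\le j\le R_1$, the passage from $G_j$ to $G_{j+1}$ fixes the vertices and step edges, and applies (a)–(e) to the other edges.

Only step edges remain in $G_{R_1+1}$. For $0\le i\le U$, let $G_{R_1+1+i}$ consist of the vertices with $\mu\le U-i$ and the step edges between them. In this phase the vertex map is $E\mapsto E^+$, which leads into the next graph by (3) and the decrease of $\mu$.

Let a step lead from $E$ to $E'$. We claim that $E^+$ and $(E')^+$ are equal or differ by one step. This is clear if $E'=E^+$. Otherwise the leftmost redex of $E$ is still leftmost in $E'$. Indeed, a new redex lies inside the replaced subterm, or is its parent and has only constant arguments; in both cases it lies to the right. The two steps then commute, which proves the claim.

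The last graph consists of the two constants. Encode the vertices and edges by integers, so that the terminals are $0,N$ and $C_\emptyset$ is $0$. We obtain an instance of Problem 1. Its only broken edges are those in (c), and each of them yields a solution. □

## 4. A Structure for the Cost Function

We now realize Problem 1 by a smooth function. One variable, $t$, plays the part of time, and the graphs appear in succession as trenches in the remaining variables. The background slopes gently downward in $t$. A trench may then be enlarged arbitrarily, or moved by diffeomorphisms, without creating a critical point. These two operations suffice to carry out every map $\pi_j$.

For $d\ge7$, write the points of $\mathbb R^d$ as $(x,y,t,z)$, with $x,y\in\mathbb R^3$, $t\in\mathbb R$ and $z\in\mathbb R^{d-7}$. Superscripts denote components.

**Proposition 2:** There exist a bounded box $\mathcal B\subset\mathbb R^d$, a polygonal path $\Gamma\subset\mathcal B$ with ends $a^*,b^*$ in $\{t=3\}$, and a constant $c>0$, with the following property. Each instance of Problem 1 determines a function $F\in C^3(\mathbb R^d)$ such that:

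(i) $F$ and $\nabla F$ can be evaluated at rational points in polynomial time. On any fixed bounded set, $F$ and its first two derivatives have computable bounds of polynomial bit length.

(ii) $\{F<0\}\subset\mathcal B$, and $F\le-\frac12$ on $\Gamma$.

(iii) On $\{t\ge2\}$, $F$ does not depend on the instance. Its only critical points there with $F<0$ are $a^*$ and $b^*$. They are nondegenerate minimizers, with value $-2$.

(iv) From any rational point with $t\le2$ and $\|\nabla F\|<c/R$, a broken edge can be computed in polynomial time.

*Proof:* Fix a nondecreasing $C^3$ piecewise polynomial $\vartheta$, with rational data, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$\rho=\frac1{16N},\qquad K(v)=\prod_{i=1}^3\vartheta(2+v^i)\,\vartheta(2-v^i),\qquad \beta(s)=\vartheta(2s+\tfrac32)-\vartheta(2s-\tfrac12).$$

Then $K=1$ for $\|v\|_\infty\le1$, and $K=0$ for $\|v\|_\infty\ge2$. The integer translates of $\beta$ form a partition of unity, and $\beta=1$ on $[-\frac14,\frac14]$. Distances in $\mathbb R^3$ will be measured in the maximum norm.

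*Drawing the graphs.* Represent a vertex $v$ by the *column* $\{v/N\}\times[0,1]\times\{0\}$, with base point $o_v=(v/N,0,0)$. Represent an edge $e$ by the *row* $[0,1]\times\{e/N\}\times\{1\}$. For each end $v$ of $e$, add the *link* $\{v/N\}\times\{e/N\}\times[0,1]$. Let $X_j\subset[0,1]^3$ be this drawing of $G_j$. Let $X_j'$ be obtained from it by deleting the link at the head of each broken edge.

For a segment $S=\prod_i[l_i,u_i]$ of the drawing, let

$$b_S(x)=\prod_i\vartheta\Big(2+\frac{x^i-l_i}{\rho}\Big)\,\vartheta\Big(2+\frac{u_i-x^i}{\rho}\Big).$$

Define $B_j=1-\prod_S(1-b_S)$, with the product over the segments of $X_j$. Define $B'_j$ from $X'_j$ in the same way. Thus $B_j=1$ within distance $\rho$ of $X_j$, and $B_j=0$ at distance $2\rho$ or more. At any point at most two factors differ from 1, and they are found by rounding $Nx^1$ and $Nx^2$.

*Extending the maps.* For integers $v,e$, define a $C^3$ curve $\eta_{v,e}:\mathbb R\to[0,1]^3$ as follows. It equals $o_{\pi_j(v)}$ on $(-\infty,\frac13]$, and $o_{\pi_j(\operatorname{tail}e)}$ on $[\frac23,\infty)$. An undefined base point is read as $o_0$. If $e$ is an unbroken edge of $G_j$ with head $v$, the curve follows, in between, the drawing in $X_{j+1}$ of the walk assigned to $e$. Each edge of the walk contributes five segments, each traversed by means of $\vartheta$. In all other cases the curve follows a straight segment. Put

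$$\Phi_j(x)=\sum_{v,e}\beta(Nx^1-v)\,\beta(Nx^2-e)\,\eta_{v,e}(x^3).$$

Within distance $2\rho$ of a column $v$, we have $\Phi_j=o_{\pi_j(v)}$. Within $2\rho$ of a row $e$, we have $\Phi_j=o_{\pi_j(\operatorname{tail}e)}$. Within $2\rho$ of a link $(v,e)$, we have $\Phi_j=\eta_{v,e}(x^3)$, which is constant for a link at a tail. Consequently,

$$B_j'(x)>0\ \Longrightarrow\ \Phi_j(x)\in X_{j+1}.\tag{6}$$

Also, $\Phi_j$ fixes $o_0$ and $o_N$.

*The trench.* We define a function $\Theta(x,y,t)\ge0$. Put

$$\Theta_j(x,y)=B_j(x)\,K(2(y-x)/\rho).$$

Divide $0\le t\le1$ into $R$ stages of four equal parts each. In each part, let $\lambda$ be $\vartheta$ applied to the local time, scaled to $[0,1]$. Stage $j$ leads from $\Theta_j$ to $\Theta_{j+1}$ as follows.

*Part 1 (cut):* $\Theta=\big[(1-\lambda)B_j(x)+\lambda B_j'(x)\big]\,K(2(y-x)/\rho)$.

*Part 2 (shear):* $\Theta=B_j'(x)\,K\big(2[\,y-(1-\lambda)x-\lambda\Phi_j(x)\,]/\rho\big)$.

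*Part 3 (enlarge):* $\Theta=(1-\lambda)B_j'(x)\,K\big(2[\,y-\Phi_j(x)\,]/\rho\big)+\lambda B_{j+1}(y)\,K((y-x)/2)$.

*Part 4 (contract):* $\Theta=B_{j+1}(y+\lambda(x-y))\,K((y-x)/s)$, where $s=2-\lambda(2-\rho/2)$.

For $t\le0$, put $\Theta=\vartheta(t+1)\Theta_0$. For $t\ge1$, put $\Theta=\Theta_R+\vartheta(t-1)(\Theta_\infty-\Theta_R)$, where

$$\Theta_\infty=2\sum_{o\in\{o_0,o_N\}}\max\{0,1-q_o\}^4,\qquad q_o=16(x^1-o^1)^2+\tfrac1{64}\big(\|x-o\|_2^2+\|y-o\|_2^2\big).$$

The two summands have disjoint supports. Finally, define

$$F(x,y,t,z)=\frac{(t-3)^2}{20}-\Theta(x,y,t)+\|z\|_2^2.\tag{7}$$

The formulas agree at the ends of consecutive parts, where the first three derivatives of $\vartheta$ vanish. Hence $F$ is $C^3$. Properties (i) and (iii) follow from the formulas.

We have $\Theta\le2$, and $\Theta$ vanishes for $(x,y)$ outside a fixed bounded set. Therefore $\{F<0\}$ lies in a fixed box. For $o=o_0,o_N$, each formula gives $\Theta(o,o,t)\ge1$ for $t\ge0$. Let $\Gamma$ start at $a^*=(o_0,o_0,3,0)$ and go back to $t=0$. Let it then move, with $x=y$, through $(0,0,1)$ and $(1,0,1)$ to $o_N$, and finally go forward to $b^*=(o_N,o_N,3,0)$. On $\Gamma$ we have $F\le\frac9{20}-1$. This proves (ii).

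To prove (iv), we show that at every point other than those specified below there is a vector $V\in\mathbb R^6$ with

$$\partial_t\Theta\ge\langle V,\nabla_{x,y}\Theta\rangle,\qquad \|V\|\le CR,\tag{8}$$

where $C$ is an absolute constant.

In Part 3, suppose that the first summand is positive. Then (6) gives $B_{j+1}(y)=1$, and also $\|y-x\|_\infty\le2$. Thus $\partial_t\Theta\ge0$ throughout this part, and $V=0$ will do. The same choice works for $t\le0$. It also works for $t\ge1$: on the support of $\Theta_R$, one of the $q_o$ is at most $64\rho^2+\frac3{64}\le\frac1{16}$, so that $\Theta_\infty\ge1\ge\Theta_R$ there.

In Part 2,

$$\partial_\lambda\Theta=\langle x-\Phi_j(x),\nabla_y\Theta\rangle .$$

In Part 4, $\partial_\lambda\Theta=\langle V_x,\nabla_x\Theta\rangle+\langle V_y,\nabla_y\Theta\rangle$, where

$$V_y-V_x=(2-\rho/2)(y-x)/s,\qquad V_y+\lambda(V_x-V_y)=x-y.$$

In both parts the vectors are bounded on the support of $\Theta$, and $d\lambda/dt=O(R)$. Hence (8) holds.

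In Part 1, $\partial_t\Theta=0$ unless $x$ lies within $2\rho$ of a deleted link. These are the exceptional points.

Where (8) holds and $t\le2$, (7) gives

$$\partial_tF-\langle V,\nabla_{x,y}F\rangle\le\frac{t-3}{10}\le-\frac1{10},$$

so that $\|\nabla F\|\ge c/R$. A point as in (iv) is therefore exceptional. Its coordinate $t$ determines the stage, and the integer nearest to $Nx^2$ names a broken edge. □

## 5. Mountain Passes under Nonlinear Constraints

We return to problem (1), with $g:\mathbb R^n\to\mathbb R^m$. All norms are now Euclidean. Let $T=\{x\mid g(x)=0,\ x\ge0\}$ and $d=n-m$. As in [14], let $x^-$ have the components $\min\{0,x^i\}$, and put

$$p(x)=\big(\|g(x)\|^2+\|x^-\|^2\big)^{1/2},\qquad p_2(x)=\tfrac12p(x)^2.$$

**Assumption 1:**

(i) $g$ is a fixed polynomial map with rational coefficients, and $T$ is nonempty and compact.

(ii) If $x\in T$, $\ g'(x)^T\psi+v=0$, $\ v\ge0$ and $\langle v,x\rangle=0$, then $\psi=0$ and $v=0$. □

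Part (ii) is the Mangasarian-Fromovitz condition. Examples are cubes, written with slack variables, and spheres and Stiefel manifolds, translated into the positive orthant.

Fix a rational cube $\Omega$ containing all points within distance 1 of $T$. An *$\varepsilon$-Kuhn-Tucker point* is a rational $x\in\Omega$, given with rational multipliers $\psi$ and $v\ge0$, such that

$$p(x)\le\varepsilon,\qquad\|\nabla f(x)+g'(x)^T\psi-v\|\le\varepsilon,\qquad v^i|x^i|\le\varepsilon\ \text{ for all } i.\tag{9}$$

**Problem 2:** We are given rationals $L\ge1$, $\varepsilon,r\in(0,1]$, $\ell$ and $H$, in binary, and two programs with a fixed polynomial time bound. The first evaluates $f$ and $\nabla f$ at rational points of $\Omega$. The second evaluates a path $\gamma:[0,1]\to T$, with ends $a,b$, to any requested number of digits. The following is promised.

(i) On $\Omega$, $|f|\le L$ and $\|\nabla f\|\le L$. Both $\nabla f$ and $\gamma$ are $L$-Lipschitz.

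(ii) $f\le H$ on $\gamma$.

(iii) $f(x)\ge\ell$ for all $x\in T$ with $r\le\|x-a\|\le2r$, while $\|b-a\|\ge2r$ and $f(a),f(b)\le\ell-\varepsilon$.

Find an $\varepsilon$-Kuhn-Tucker point $x$ with $\ell-\varepsilon\le f(x)\le H+\varepsilon$. □

If $a\neq b$ are strict local minimizers with $f(a)\ge f(b)$, then (iii) holds for suitable $r,\ell$ and all small $\varepsilon$. We shall need the following form of Robinson's error bound [18].

**Lemma 2:** There exist $\theta,p_0\in(0,1]$ such that, if $x\in\Omega$ and $p(x)\le p_0$, then

$$\|\nabla p_2(x)\|\ge\theta p(x),\qquad \operatorname{dist}(x,T)\le p(x)/\theta.$$

*Proof:* We have $\nabla p_2=g'^Tg+x^-$. Suppose that $\|\nabla p_2(x_k)\|/p(x_k)\to0$ and $p(x_k)\to0$. Along a subsequence, $x_k$ converges to a point of $T$, and $-(g(x_k),x_k^-)/p(x_k)$ converges to a unit vector $(\psi,v)$ that contradicts Assumption 1(ii). This proves the first inequality. Along the unit-speed path of steepest descent for $p_2$, the function $p$ therefore decreases at a rate of at least $\theta$. For small $p_0$ this path stays in $\Omega$, and the second inequality follows. □

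**Proposition 3:** Under Assumption 1, Problem 2 belongs to $\mathcal F$.

*Proof:* We colour points according to where descent takes them, and then push a pair of differently coloured neighbours downhill. We may assume that $H\le L$.

*The penalty.* Let $P=f+\kappa p_2$. On $\{x\in\Omega\mid P(x)\le L+2\}$ we have $\kappa p_2\le2L+2$. Hence we can choose $\kappa\ge16L^2/(\varepsilon\theta^2)$, of polynomial bit length, so that on this set

$$p(x)\le\min\{p_0,\varepsilon\},\qquad\operatorname{dist}(x,T)\le\min\{r/8,\ \varepsilon/(4L)\}.\tag{10}$$

If, in addition, $\|\nabla P(x)\|\le\varepsilon$, then Lemma 2 gives $\kappa\theta p(x)\le2L$, and so $\kappa p(x)^2\le\varepsilon/4$. In that case

$$(9)\text{ holds with }\psi=\kappa g(x),\ v=-\kappa x^-,\quad\text{and}\quad P(x)-\varepsilon/8\le f(x)\le P(x).\tag{11}$$

*The descent map.* Let $G\ge1$ bound $\|\nabla P\|$ on $\Omega$, and let $\Lambda\ge8G/r$ be a Lipschitz constant for $\nabla P$. Put $\eta=\varepsilon^2/(4\Lambda)$, and use the grid in $\Omega$ of mesh $\delta=\eta/(4nG)$. Two grid points are *neighbours* if they differ by $\delta$ in a single coordinate.

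Put $S(x)=x$ if $P(x)>L+2$ or $\|\nabla P(x)\|\le\varepsilon$. Otherwise let $S(x)$ be a grid point nearest to $x-\nabla P(x)/\Lambda$. In the latter case,

$$\|S(x)-x\|\le r/4,\qquad P(S(x))\le P(x)-2\eta+nG\delta.\tag{12}$$

*Colours.* Choose $k$ with $L2^{-k}\le\delta$. For $0\le j\le2^k$, we can compute a grid point $\gamma_j$ within $\sqrt n\,\delta$ of $\gamma(j2^{-k})$. Define $\operatorname{side}(x)=0$ if $\|x-\gamma_0\|\le3r/2$, and $\operatorname{side}(x)=1$ otherwise.

Call a grid point *low* if $P(x)\le\ell-\varepsilon/2$. By (10), a point of $T$ nearest to a low point has cost less than $\ell$. Hence a low point satisfies $\|x-a\|\le9r/8$ or $\|x-a\|\ge15r/8$. It follows that two low points within $r/2$ of each other have the same side.

Let $R$ be a power of two, of polynomial bit length, with $R\eta\ge H-\ell+2\varepsilon$. Apply Lemma 1 to $S$, and put $c_t(x)=\operatorname{side}(Z(t,R,x))$. The verifier can confirm that

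$$c_t(x)=c_{t+1}(S(x)),\qquad\text{and}\qquad c_t(x)=\operatorname{side}(x)\ \text{ if } x\text{ is low}.\tag{13}$$

The first statement follows from (2). The second follows by bisection, because $S$ preserves the property of being a low point with a given side.

*Good pairs.* Call a pair of neighbours $(x,y)$ *good at time $t$* if

$$c_t(x)\ne c_t(y)\qquad\text{and}\qquad P(x)\le H+\varepsilon/2-t\eta .$$

The points $\gamma_0$ and $\gamma_{2^k}$ are low and have different sides. Bisection therefore finds a $j$ with $c_0(\gamma_j)\ne c_0(\gamma_{j+1})$. These two points are joined by a grid path of length at most $3n\delta$, on which $P\le H+\eta$. This path contains a pair that is good at time 0. No pair is good at time $R$, since both of its points would be low.

Suppose that $(x,y)$ is good at time $t$, and that $\|\nabla P\|>\varepsilon$ at both points. Then $\|S(x)-S(y)\|\le(2+\sqrt n)\delta$, so $S(x)$ and $S(y)$ are joined by a grid path of length at most $3n\delta$. By (12), $P\le P(x)-\eta$ on this path. By (13), its ends have different colours at time $t+1$. Hence it contains a pair that is good at time $t+1$.

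Let $\sigma(t,x,y)$ be the first such pair. When this construction does not apply or finds no pair, let $\sigma(t,x,y)=(x,y)$. This is a polynomial-time procedure with queries, so Lemma 1 applies to it.

Iterate $\sigma$ from the initial good pair. Bisection finds a pair that is good at some time $t$, but whose successor is not good at time $t+1$. By the argument above, one of its points satisfies $\|\nabla P\|\le\varepsilon$. By (13), its points are not both low. Hence both satisfy $\ell-3\varepsilon/4\le P\le H+\varepsilon$, and (11) gives a solution. □

**Proposition 4:** Under Assumption 1, if $d\ge7$, then Problem 1 reduces to Problem 2.

*Proof:* By Assumption 1(ii), $T$ contains a point $x>0$ at which $g'$ has rank $m$. Split the variables there into $m$ basic variables $x_B$ and $d$ nonbasic variables $x_I$, as in the reduced gradient method. There is a small closed rational box $\mathcal U$, in the open positive orthant, with the following properties:

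- $\partial g/\partial x_B$ is invertible and nearly constant on $\mathcal U$.
- $T\cap\mathcal U$ is the graph of a smooth function $x_B=\varphi(x_I)$, with values in the interior of the range of $x_B$.
- $\|x_B-\varphi(x_I)\|\le C\|g(x)\|$ on $\mathcal U$.

Here and below, $C$ denotes constants depending only on $T$. A truncated Newton restoration computes $\varphi$ to any number of digits in polynomial time.

Let $\zeta(x_I)$ be a fixed rational affine change of the nonbasic variables, chosen so that $\mathcal B$ lies in the interior of its range on $\mathcal U$. Let $\chi:\mathbb R^n\to[0,1]$ be a fixed $C^3$ piecewise polynomial with rational data, supported in $\mathcal U$ and equal to 1 near the part of the graph lying over $\mathcal B$. With $F$ as in Proposition 2, put

$$f(x)=\chi(x)\,F(\zeta(x_I)).$$

Let $\gamma$ be the lift of $\Gamma$ to $T$, and put $H=-\frac12$. By Proposition 2(iii), there are fixed rationals $r>0$ and $\ell\in(-2,H)$ for which promise (iii) holds whenever $\varepsilon\le(\ell+2)/2$. Proposition 2(i) supplies $L$.

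Take $\varepsilon=c'/R$, where $c'>0$ is a sufficiently small constant, and let $(x,\psi,v)$ be a solution. Since $f(x)<0$, we have $x\in\mathcal U$ and $\zeta(x_I)\in\mathcal B$. Since $\|g(x)\|\le\varepsilon$, we have $\chi=1$ near $x$. Thus, near $x$, the cost depends only on $x_I$.

The components of $x$ are bounded away from zero, so (9) gives $\|v\|\le C\varepsilon$. The basic components of the second inequality in (9) then give $\|\psi\|\le C\varepsilon$. Its nonbasic components give

$$\|\nabla F(\zeta(x_I))\|\le C\varepsilon<c/R.$$

The set $\{t\ge2,\ (\ell-2)/2\le F\le-\frac14\}$ is compact, does not depend on the instance, and contains no critical point. Hence, for small $c'$, the point $\zeta(x_I)$ has $t<2$. Proposition 2(iv) now yields a broken edge. □

Theorem 1 and Propositions 3 and 4 together give our main result.

**Theorem 2:** Suppose that Assumption 1 holds and that $n-m\ge7$. Then Problem 2 is complete for $\mathcal F$. It remains so when $\gamma$, $r$, $\ell$ and $H$ are fixed suitably in terms of $T$, the cost is three times continuously differentiable, and the ends of $\gamma$ are nondegenerate local minimizers. □

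**Corollary:** Under the hypotheses of Theorem 2:

(i) Problem 2 is hard for each of PLS, PPA and PPP. Integer factoring reduces to it in randomized polynomial time.

(ii) If $f$ and $\nabla f$ are available only through an oracle, Problem 2 has no polynomial-time black-box reduction to a problem in PLS, in PPA, or in PPP.

*Proof:* Part (i) follows from Proposition 1 and from Jeřábek's randomized reduction of factoring to a problem in PPA [9].

For (ii), observe that Proposition 1, Theorem 1, and Propositions 2 and 4 use the map $h$ only through evaluations. Computing $f$ and $\nabla f$, and decoding a solution, each require polynomially many of them. A reduction as in (ii) would therefore give, in the oracle model, PPA ⊂ PLS, PLS ⊂ PPA, or PPA ⊂ PPP, respectively. These inclusions are false, by [13], [4] and [2], respectively. □

Part (ii) answers the question raised in the Introduction. Consider a method whose admissible states have polynomial length and can be recognized in polynomial time, such as paths with polynomially many nodes. Suppose that its initial state, its iteration and its merit function are computable in polynomial time with oracle calls. Suppose also that from every admissible state it either returns a solution or moves to an admissible state of smaller merit. Such a method is a reduction to PLS. Under the hypotheses of Theorem 2, no method of this form solves Problem 2.

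The complexity of Problem 2 for two to six degrees of freedom is left open.

## REFERENCES

[1] A. Ambrosetti and P. H. Rabinowitz, "Dual Variational Methods in Critical Point Theory and Applications," J. Functional Analysis, vol. 14, pp. 349-381, 1973.

[2] P. Beame, S. Cook, J. Edmonds, R. Impagliazzo and T. Pitassi, "The Relative Complexity of NP Search Problems," J. Comput. System Sci., vol. 57, pp. 3-19, 1998.

[3] A. Beckmann and S. Buss, "The NP Search Problems of Frege and Extended Frege Proofs," ACM Trans. Comput. Logic, vol. 18, 2017.

[4] J. Buresh-Oppenheim and T. Morioka, "Relativized NP Search Problems and Propositional Proof Systems," Proc. 19th IEEE Conference on Computational Complexity, 2004.

[5] Y. S. Choi and P. J. McKenna, "A Mountain Pass Method for the Numerical Solution of Semilinear Elliptic Problems," Nonlinear Analysis, vol. 20, pp. 417-437, 1993.

[6] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, "The Complexity of Gradient Descent: CLS = PPAD ∩ PLS," J. ACM, vol. 70, 2023.

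[7] P. W. Goldberg and C. H. Papadimitriou, "Towards a Unified Complexity Theory of Total Functions," J. Comput. System Sci., vol. 94, 2018.

[8] A. Hollender and M. Zampetakis, "The Computational Complexity of Finding Stationary Points in Non-Convex Optimization," Proc. COLT, 2023; arXiv:2310.09157.

[9] E. Jeřábek, "Integer Factoring and Modular Square Roots," J. Comput. System Sci., vol. 82, pp. 380-394, 2016.

[10] D. S. Johnson, C. H. Papadimitriou and M. Yannakakis, "How Easy is Local Search?" J. Comput. System Sci., vol. 37, pp. 79-100, 1988.

[11] A. Kontogiannis, I. Panageas and V. Pollatos, "The Computational Complexity of Avoiding Strict Saddle Points in Constrained Optimization," arXiv:2604.02285, 2026.

[12] J. J. Moré and T. S. Munson, "Computing Mountain Passes and Transition States," Math. Programming, vol. 100, pp. 151-182, 2004.

[13] T. Morioka, "Classification of Search Problems and Their Definability in Bounded Arithmetic," Master's thesis, University of Toronto, 2001.

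[14] H. Mukai and E. Polak, "On the Implementation of Reduced Gradient Methods," Proc. 7th IFIP Conference on Optimization Techniques, 1975.

[15] M. H. A. Newman, "On Theories with a Combinatorial Definition of 'Equivalence'," Ann. of Math., vol. 43, pp. 223-243, 1942.

[16] C. H. Papadimitriou, "On the Complexity of the Parity Argument and Other Inefficient Proofs of Existence," J. Comput. System Sci., vol. 48, pp. 498-532, 1994.

[17] P. Pudlák and S. R. Buss, "How to Lie Without Being (Easily) Convicted and the Lengths of Proofs in Propositional Calculus," in Computer Science Logic, Lecture Notes in Computer Science, vol. 933, Springer, 1995.

[18] S. M. Robinson, "Stability Theory for Systems of Inequalities, Part II: Differentiable Nonlinear Systems," SIAM J. Numer. Anal., vol. 13, pp. 497-513, 1976.

[19] W. J. Savitch, "Relationships between Nondeterministic and Deterministic Tape Complexities," J. Comput. System Sci., vol. 4, pp. 177-192, 1970.

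[20] N. Thapen, "How to Fit Large Complexity Classes into TFNP," arXiv preprint, 2024.
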